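\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{Why Is Trimmed Conformal Coverage a Beta Mixture?\\
A Three-Cell Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trimming a contaminated calibration sample makes both its size and the conformal rank random. \citet{wang2026} proved an exact identity for the resulting coverage. That proof identifies the conditional joint law of the retained sample, rebuilds the sample from uniform variables, and passes order statistics through a generalised quantile function. We prove the identity without these steps. Relative to a fixed score value, each calibration point is discarded, low or high. Counting the three cells, followed by one telescoping sum, gives the law of the cutoff. The argument allows arbitrary atoms and any independent target law, and it quotes no result on order statistics or conformal prediction. We also derive the scalar coverage bound and its minimax sharpness, with two translated uniform laws as the extremal pair.
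\end{abstract}

\section{Introduction}

A split conformal predictor is trimmed by deleting the calibration points whose anomaly score exceeds a preset threshold. Its cutoff is then an order statistic of random rank in a sample of random size. The test point, moreover, need not have the law of the surviving points. \citet[Theorem~1]{wang2026} showed that coverage nevertheless has an exact expression, as a binomial mixture of beta expectations. This identity is the main theorem of that paper. Its scalar bound, sharpness theorem and contamination diagnostic are derived from it.

The existing proof works with the retained sample as a whole. It first shows that this sample has a product law given the retained indices, and hence given their number. It then replaces the scores by quantile transforms of auxiliary uniform variables. A lemma moves the quantile function past the sorting operation, which deals with ties. Finally, it quotes the beta law of a uniform order statistic.

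The joint law of the retained scores is more than the theorem needs. Whether the cutoff is at most $a$ depends only on how many points are retained and how many of those have score at most $a$. Both numbers can be counted in the original sample, where independence is given. The binomial weight factors out of this count, and what remains telescopes to a beta distribution function. Ties need no attention, since a score equal to $a$ is simply counted as low. The complete proof takes three short paragraphs and is given in Appendix~\ref{app:identity}.

\section{Background}

\emph{Split conformal prediction.} The usual coverage guarantee rests on exchangeability of the calibration and test scores \citep{vovk2005,lei2018}. For i.i.d.\ continuous scores, coverage given the calibration sample has a beta law. This goes back to the tolerance limits of \citet{wilks1941}. \citet{ramos2026} allow a different test law and describe this conditional coverage as the image of a beta variable under the calibration quantile function and the test CDF. Their formula concerns a fixed sample size and a continuous calibration law.

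\emph{Contamination and trimming.} \citet{clarkson2024} bound clean-test coverage when the calibration data follow the contamination model of \citet{huber1964}. The closest work is \citet{wang2026}, which adds trimming and introduces the retained-law formulation used below. The results stated in Section~\ref{sec:method} are Wang's, and that paper contains the only earlier proof of the full identity known to us. Our contribution is a simpler proof.

\emph{Counting at a fixed value.} The tools we use are classical. For a fixed sample size, writing the CDF of an order statistic as a binomial tail, and that tail as an incomplete beta integral, is textbook material \citep[Section~2.1]{david2003}. So is the factorisation of a trinomial probability into two binomial ones. In conformal prediction, \citet[Propositions~2a and~2b]{vovk2012} counts the scores on one side of a fixed value to obtain training-conditional guarantees. \citet{paul2026} and \citet{ramos2026} use related counts beyond the i.i.d.\ setting. We give the discarded points a cell of their own in such a count, so that no preliminary reduction to an i.i.d.\ retained sample is needed.

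\section{Methodology}
\label{sec:method}

We keep the model of \citet{wang2026}. A sigma-field $\mathcal G$ determines a real nonconformity score $A$, a real anomaly score $S$, and a threshold $t^\star\in\mathbb R\cup\{+\infty\}$. Given $\mathcal G$, the calibration points $Z_1,\dots,Z_m$ are i.i.d.\ from
\[
P^\star=(1-\varepsilon)P+\varepsilon Q,\qquad \varepsilon\in[0,1),
\]
and the test point $Z_{\rm new}=(X_{\rm new},Y_{\rm new})$ is independent of them, with an arbitrary law $P_0$. The clean target is $P_0=P$. Conditional probabilities given $\mathcal G$ are obtained by holding $A,S,t^\star$ fixed and integrating over these independent points. The proofs therefore treat $A,S,t^\star$ as deterministic and omit $\mathcal G$.

\subsection{Setup and the trimmed cutoff}
\label{subsec:setup}

A point $z$ is retained if $S(z)\le t^\star$. Assume that $\mu:=P^\star(S\le t^\star)>0$, and let
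\[
R=P^\star(\,\cdot\mid S\le t^\star)
\]
be the retained law. Let $N$ be the number of retained calibration points. For $\alpha\in(0,1)$ and $0\le n\le m$, put
\[
r_n=\lceil(n+1)(1-\alpha)\rceil\in\{1,\dots,n+1\},
\qquad
w_n=\binom mn\mu^n(1-\mu)^{m-n},
\]
with $0^0=1$. The cutoff $\hat\tau$ is the $r_N$-th smallest retained value of $A$, counted with multiplicity. It is $+\infty$ if $r_N=N+1$, which includes the case $N=0$. The procedure outputs $C_\alpha(x)=\{y:A(x,y)\le\hat\tau\}$.

For a law $M$, write $F_M(a)=M(A\le a)$, so that $F_M(+\infty)=1$. For $u\in(0,1)$, let $q_R(u)=\inf\{a:F_R(a)\ge u\}$. The set in this definition is a closed half-line, because $F_R$ is non-decreasing and right-continuous with limits $0$ and $1$. Thus
\begin{equation}
\label{eq:quantile}
q_R(u)\le a\quad\Longleftrightarrow\quad u\le F_R(a).
\end{equation}
When $r_n\le n$, we write $B_n$ for a $\mathrm{Beta}(r_n,n+1-r_n)$ variable.

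\subsection{The coverage identity from three cells}

Fix a score value $a$. The sample space splits into discarded points, retained points with score at most $a$, and retained points with score above $a$. The event $\{N=n,\hat\tau\le a\}$ depends only on the numbers of calibration points in these three cells. Computing its probability gives the main theorem.

\begin{theorem}[Exact coverage identity; Wang's Theorem~1]
\label{thm:identity}
In the setting of Section~\ref{subsec:setup}, for every target law $P_0$, almost surely,
\begin{equation}
\label{eq:identity}
\PP\{Y_{\rm new}\in C_\alpha(X_{\rm new})\mid\mathcal G\}
=\sum_{n=0}^m\binom mn\mu^n(1-\mu)^{m-n}\,\Psi_n(P_0,R),
\end{equation}
where
\[
\Psi_n(P_0,R)=
\begin{cases}
\EE\bigl[F_{P_0}\{q_R(B_n)\}\bigr],& r_n\le n,\\
1,& r_n=n+1.
\end{cases}
\]
Neither $F_R$ nor $F_{P_0}$ is assumed continuous.
\end{theorem}

\subsection{Scalar transfer and sharpness}

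For completeness, we include the two principal consequences of the identity. For $d\in[0,1]$, define
\[
L_{\rm fs}^{m,\mu}(d)=\sum_{n=0}^m w_n\psi_n(d),
\qquad
\psi_n(d)=
\begin{cases}
\EE[(B_n-d)_+],& r_n\le n,\\
1,& r_n=n+1.
\end{cases}
\]

\begin{proposition}[Scalar transfer; the bounds in Wang's Propositions~1 and~2]
\label{prop:transfer}
In the setting of Theorem~\ref{thm:identity}, suppose that $F_R-F_{P_0}\le d$ on $\mathbb R$, where $d\in[0,1]$. Then
\[
\PP\{Y_{\rm new}\in C_\alpha(X_{\rm new})\mid\mathcal G\}
\ge L_{\rm fs}^{m,\mu}(d)\ge(1-\alpha-d)_+.
\]
In particular, coverage is at least $1-\alpha$ when $P_0=R$.
\end{proposition}

The last assertion is retained-law rank validity. Reading it off from the identity makes a separate exchangeability argument with random tie-breaking unnecessary.

Sharpness concerns an abstract experiment with two laws $R$ and $P$ on $\mathbb R$, where the score is the identity map. Draw $N\sim\mathrm{Binomial}(m,\mu)$, then draw $N$ i.i.d.\ scores from $R$, and form $\hat\tau$ as before. Let $\mathcal C_{m,\mu}(R,P)$ be the probability that an independent score from $P$ is at most $\hat\tau$.

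\begin{theorem}[Minimax sharpness; Wang's Theorem~2]
\label{thm:sharp}
For $\alpha\in(0,1)$, $m\ge0$, $\mu\in(0,1]$ and $d\in[0,1]$,
\[
\inf\Bigl\{\mathcal C_{m,\mu}(R,P):\ \sup_a\bigl(F_R(a)-F_P(a)\bigr)_+\le d\Bigr\}
=L_{\rm fs}^{m,\mu}(d).
\]
The infimum is attained by the continuous laws $R=\mathrm{Unif}[0,1]$ and $P=\mathrm{Unif}[d,1+d]$, whose gap is exactly $d$. Hence $L_{\rm fs}^{m,\mu}(d)$ is the largest uniform lower bound that depends only on $m,\mu,\alpha$ and $d$. For fixed $\mu$, it tends to $(1-\alpha-d)_+$ as $m\to\infty$.
\end{theorem}

\section{Comparison of Proofs}
\label{sec:comparison}

\subsection{Steps that are removed}

Table~\ref{tab:comparison} compares three routes to Theorem~\ref{thm:identity}. The first is Wang's. The second is the shortest we can assemble from earlier results: it combines Wang's thinning argument, which gives the conditional product law, with the textbook CDF of a general order statistic.

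\begin{table}[h]
\centering
\small
\begin{tabular}{lccc}
\toprule
Ingredient & Wang & Thinning and textbook & This paper\\
\midrule
Conditional product law of the retained sample & used & used & not used\\
Representation by auxiliary uniform variables & used & not used & not used\\
Commutation of quantiles with sorting & used & not used & not used\\
Quoted law of an order statistic & used & used & not used\\
A count and a derivative & implicit & implicit & explicit\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs. ``Implicit'' means that the step lies in the usual proof of the quoted law. All three routes also rely on \eqref{eq:quantile} and integrate over the test point.}
\label{tab:comparison}
\end{table}

Both earlier routes first reduce to a fixed-size i.i.d.\ sample and then invoke a classical calculation. We carry out that calculation on the original data, with one extra cell. Trimming then costs only the extraction of the factor $w_n$ from a monomial. When $\mu=1$, the extra cell is empty and our argument is the textbook one.

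\subsection{The product law is not used implicitly}

The only property of the calibration sample that the proof uses is the law \eqref{eq:count} of the cell counts, for each value $a$ separately. This is strictly weaker than the conditional product law.

To see this, take $m=2$, $\mu=1$ and $V\sim\mathrm{Unif}(0,1)$. Let the two scores be $1-\sqrt{1-V}\le\sqrt V$, listed in an independent, uniformly random order. This is a diagonal copula in the sense of \citet{fredricks1997}. For $a\in[0,1]$, both scores are at most $a$ with probability $a^2$, and both exceed $a$ with probability $(1-a)^2$. The number of scores at most $a$ is therefore $\mathrm{Binomial}(2,a)$, and by symmetry each score is uniform. So \eqref{eq:count} holds, and our proof gives \eqref{eq:identity} unchanged. Yet the larger score determines the smaller one, so the product law on which the other two routes rely is false.

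\section{Discussion}

The coverage identity involves a binomial weight, a beta variable and a quantile function. In the proof given here, each enters through its definition: the weight through a count, the beta variable through its density, and the quantile through \eqref{eq:quantile}. The original proof was already elementary, and we claim no new technique. The gain is that its intermediate constructions can all be omitted with no loss of generality. As in \citet{wang2026}, the threshold must be fixed before the calibration sample is seen. Otherwise the cell memberships need not be independent.

\appendix

\section{Appendix roadmap}

Appendix~\ref{app:identity} contains the counting proof of the identity. Appendices~\ref{app:transfer} and~\ref{app:sharp} deduce the two consequences. These deductions follow \citet{wang2026}, except that a translated uniform law replaces the piecewise extremal target used there.

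\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:identity}}
\label{app:identity}

\begin{proof}
Fix $a\in\mathbb R$ and put $p=F_R(a)$. Call a retained point \emph{low} if its score $A$ is at most $a$, and \emph{high} otherwise. The $m$ calibration points are independently discarded, low or high, with probabilities $1-\mu$, $\mu p$ and $\mu(1-p)$. Hence the number $J_a$ of low points satisfies, for $0\le k\le n\le m$,
\begin{equation}
\label{eq:count}
\begin{aligned}
\PP\{N=n,\ J_a=k\}
&=\binom mn\binom nk(1-\mu)^{m-n}(\mu p)^k\{\mu(1-p)\}^{n-k}\\
&=w_n\binom nk p^k(1-p)^{n-k}.
\end{aligned}
\end{equation}

Suppose that $r_n\le n$. For $1\le k\le n$, let $b_k(u)=k\binom nk u^{k-1}(1-u)^{n-k}$ be the $\mathrm{Beta}(k,n+1-k)$ density, and set $b_{n+1}=0$. The polynomial $\binom nk u^k(1-u)^{n-k}$ vanishes at $0$ and has derivative $b_k-b_{k+1}$, because $(n-k)\binom nk=(k+1)\binom n{k+1}$. Since $\hat\tau\le a$ exactly when $J_a\ge r_N$, telescoping and \eqref{eq:quantile} give
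\[
\PP\{N=n,\ \hat\tau\le a\}
=w_n\sum_{k=r_n}^n\int_0^p(b_k-b_{k+1})
=w_n\PP\{B_n\le p\}
=w_n\PP\{q_R(B_n)\le a\}.
\]

As $a$ is arbitrary, the finite measures $\PP\{N=n,\hat\tau\in\cdot\,\}$ and $w_n\PP\{q_R(B_n)\in\cdot\,\}$ on $\mathbb R$ are equal. Integrating $F_{P_0}$ yields
\[
\EE\bigl[F_{P_0}(\hat\tau)\mathbf 1\{N=n\}\bigr]=w_n\Psi_n(P_0,R).
\]
This also holds if $r_n=n+1$, since then $\hat\tau=+\infty$ on $\{N=n\}$, an event of probability $w_n$ by \eqref{eq:count}. The test point is independent of $\hat\tau$, so the coverage equals $\EE[F_{P_0}(\hat\tau)]$. Summing over $n$ proves \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}
\label{app:transfer}

\begin{proof}
Taking $a=q_R(u)$ in \eqref{eq:quantile} gives $F_R\{q_R(u)\}\ge u$, and therefore $F_{P_0}\{q_R(u)\}\ge(u-d)_+$. If $r_n\le n$, then $\EE B_n=r_n/(n+1)\ge1-\alpha$, so
\[
\Psi_n(P_0,R)\ge\psi_n(d)\ge(\EE B_n-d)_+\ge(1-\alpha-d)_+.
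\]
If $r_n=n+1$, then $\Psi_n(P_0,R)=\psi_n(d)=1$. Averaging with the weights $w_n$ and applying Theorem~\ref{thm:identity} gives both inequalities. For $P_0=R$, take $d=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
In the abstract experiment, the number of scores at most $a$ is $\mathrm{Binomial}(n,F_R(a))$ given $N=n$. Thus \eqref{eq:count} holds, and the two preceding proofs give
\[
\mathcal C_{m,\mu}(R,P)=\sum_{n=0}^m w_n\Psi_n(P,R)\ge L_{\rm fs}^{m,\mu}(d)
\]
whenever $F_R-F_P\le d$.

Take $R=\mathrm{Unif}[0,1]$ and $P=\mathrm{Unif}[d,1+d]$. Then $F_R(a)-F_P(a)$ is the length of $[a-d,a]\cap[0,1]$. This is at most $d$, with equality at $a=1$. Moreover, $F_P\{q_R(u)\}=(u-d)_+$ for $u\in(0,1)$. Hence $\Psi_n(P,R)=\psi_n(d)$ for every $n$, and the bound is attained.

For all large $n$ we have $r_n\le n$. The variable $B_n$ then has mean $r_n/(n+1)\to1-\alpha$ and variance at most $1/\{4(n+2)\}$. Since $u\mapsto(u-d)_+$ is $1$-Lipschitz, $\psi_n(d)\to(1-\alpha-d)_+$. The weights $w_n$ sum to one, and for each fixed $n$ they tend to zero as $m\to\infty$, because $\mu>0$. The average $L_{\rm fs}^{m,\mu}(d)$ therefore has the same limit.
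\end{proof}

\end{document}
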